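# The Worst-case Error Exponent of Averaging Symmetric Estimators over Within-cluster Resamples

Claude

*Autonomous unpublished manuscript*

**Abstract:** Within-cluster resampling deals with informative cluster size by fitting a model to one random observation per cluster and aggregating $K$ such fits. We determine how far aggregation can be guaranteed to reduce the error probability of a single fit. Let the $n$ clusters be i.i.d., with arbitrary sizes and arbitrary internal dependence, and let the fit be symmetric in the resampled observations. If a Chernoff bound gives one fit the tail probability $\epsilon$, then the average has tail probability $O(\epsilon^\kappa)$ for every $\kappa<1/\max(\rho,\tau)$, once $n$ and $K$ exceed a constant multiple of $\log(1/\epsilon)$. Here $\rho$ is the squared maximal correlation between a cluster and one of its members, and $\tau$ is a tail coefficient. For every cluster distribution, this exponent is the best possible when $\log(1/\epsilon)=n^\alpha$, $0<\alpha<1$, and $K/n^\alpha\to\infty$. It can be exponentially larger than the exponent given by hypercontractivity. For nonatomic observations it is at most the smallest cluster size, and it falls to one if $K=o(n^\alpha)$. For bounded cluster sizes we prove a counterpart for voting that needs no moment condition on the fit.

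## 1 Introduction

In many longitudinal studies the number of observations on a subject is related to the outcome. Under such informative cluster size (ICS), ordinary generalized estimating equations give too much weight to large clusters. Within-cluster resampling (WCR; Hoffman, Sen and Weinberg, 2001) draws one observation from each cluster, applies a method for independent data, and averages over repetitions. For smooth estimators of fixed dimension, the average is asymptotically equivalent to a cluster-weighted estimator (Williamson, Datta and Satten, 2003).

WCR has recently been used for variable selection (Ye et al., 2025). Ma, Wang and Jiang (2025) allow $p_n$ covariates with $\log p_n=n^\alpha$. Their procedure, PQL$_{\rm WCR}$, computes a penalized quasi-likelihood estimate on each resample and soft-thresholds the average. They argue that this second step corrects the false inclusions and omissions of individual fits. Their theory does not measure the correction, because its conditions already make each fit selection consistent. We therefore ask: *if one resample errs with probability $\epsilon$, how small must the error probability of the aggregate be?* A tuned nonconvex fit has no convenient expansion, so we want an answer that does not depend on the form of the fit.

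Three kinds of bounds are available. First, complete averaging reduces the variance of any statistic by at least the factor $\rho$ (Witsenhausen, 1975), but this says little about probabilities of order $1/p_n$. Second, the argument of Hoeffding (1963) with disjoint subsamples underlies the error bounds for stability selection and subsample voting (Meinshausen and Bühlmann, 2010; Shah and Samworth, 2013; Beinrucker, Dogan and Blanchard, 2016; Qian et al., 2024). These bounds, like that of Sun and Melikechi (2026), require independent observations.

The third approach is closest to ours. Hypercontractivity gives the exponent $1/s^*$, where $s^*$ is the strong data-processing constant from a cluster to one of its members (Ahlswede and Gács, 1976; see Yu and Tan, 2022). In general $s^*$ exceeds $\rho$ (Anantharam et al., 2013). For functions of low influence on a finite space, the invariance principle of Mossel, O'Donnell and Oleszkiewicz (2010) brings back the maximal correlation. Its error terms, however, depend on the smallest atom and are far larger than $\exp(-n^\alpha)$.

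In this paper we show that symmetry of the fit replaces $s^*$ by $\max(\rho,\tau)$, and that no smaller constant is possible. The two terms correspond to two ways in which averaging fails: many clusters are slightly atypical, or one cluster is extremely so. The result has three main features.

(i) It holds for every cluster distribution, and the constants depend on the dimension only through bounds on $\rho$ and on one tail moment.

(ii) The gain from symmetry is unbounded. In an ICS example with clusters of size about $m$, the exponent exceeds $m/2$, whereas $1/s^*$ is at most about $\log_2m$.

(iii) It identifies $\log(1/\epsilon)$ as the order of the number of resamples needed for a guaranteed gain.

Section 2 sets up the problem, Section 3 states the results, and Section 4 evaluates the exponent in examples. Section 5 is a short discussion. The proofs are in the Appendix.

We write $\mu v=\int v\,d\mu$, $I_B$ or $I(\cdot)$ for indicators, $y_+=\max(y,0)$, and $D(\cdot\|\cdot)$ for Kullback–Leibler divergence. A *density* is a function $f\ge0$ with $\mu f=1$. We put $1/0=\infty$.

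## 2 Methodology

### 2.1 Problem formulation

A cluster is $W=(M,O_1,\dots,O_M)$, where $M$ is finite and the observations $O_j=(X_j,Y_j)$ lie in a standard Borel space. The data $W_1,\dots,W_n$ are i.i.d. with law $P$. Let $m$ be the smallest cluster size that has positive probability.

A resample $U=(U_1,\dots,U_n)$ takes one member uniformly at random from each cluster. Unconditionally the $U_i$ are i.i.d., and we call their law $\mu$.

A statistic $S$ of the resample is *symmetric* if it is invariant under permutations of $U_1,\dots,U_n$. We allow fresh randomization on each resample, in which case the conditional law of $S$ given $U$ must be invariant. Shuffling each resample makes any procedure symmetric and leaves its single-resample distribution unchanged. Given the data, we draw $K$ independent resamples and form
$$\bar S_K=K^{-1}\sum_{q=1}^K S^{(q)}.$$

Let $\tilde\beta^{(q)}$ be the fit on the $q$th resample and $\bar\beta$ the average fit. The second step of PQL$_{\rm WCR}$ minimizes $K^{-1}\sum_q\|\tilde\beta^{(q)}-\beta\|_2^2+\sum_d\lambda^{(d)}|\beta_d|$. It therefore selects
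$$\hat{\mathcal A}=\{d:|\bar\beta_d|>\lambda^{(d)}/2\},\tag{1}$$
and its errors are tail events of $\bar S_K$ with $S=\pm\tilde\beta_d$. Voting corresponds to taking $S$ to be the indicator of a wrong decision.

### 2.2 Two coefficients of a cluster distribution

Let $Tv(W)=M^{-1}\sum_jv(O_j)$, so that $E\,Tv=\mu v$. Define
$$\rho=\sup_v\frac{{\rm Var}(Tv)}{{\rm Var}_\mu(v)},\qquad 
\frac1\tau=\sup\Big\{\kappa>0:\ \sup_fE\,e^{\kappa T\log f}<\infty\Big\},$$
where $f$ ranges over densities. Both coefficients lie in $[0,1]$, by Jensen's inequality.

The coefficient $\rho$ is the largest fraction of variance that survives averaging within a cluster. It reflects both within-cluster correlation and ICS. The variable $e^{T\log f}$ is the geometric mean of $f$ over the cluster, so $\tau$ measures how easily a whole cluster falls in a rare set.

For voting we need a variant. For $k\le m$, let $T_kv(W)$ be the mean of the $k$ largest of $v(O_1),\dots,v(O_M)$. Define $\tau_k$ in the same way as $\tau$, with $T_k$ in place of $T$. Since $T\le T_k$, we have $\tau\le\tau_k$.

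## 3 Theoretical properties

The following conditions involve constants $\kappa_1>1$ and $C_1<\infty$.

- **(A1)** $\rho\le1/\kappa_1$.
- **(A2)** $Ee^{\kappa_1T\log f}\le C_1$ for all densities $f$.
- **(A3)** $M\le\bar m$, and $Ee^{\kappa_1T_k\log f}\le C_1$ for all densities $f$.
- **(A4)** For every $\chi>1/\tau_k$, there are sets $B$ with $\mu(B)>0$ arbitrarily small and $\Pr(M=m,\,T_kI_B=1)\ge\mu(B)^\chi$.

Conditions (A1) and (A2) only give names to constants. For any $P$, they hold for every $\kappa_1$ with $1<\kappa_1<1/\max(\rho,\tau)$. Condition (A3) implies (A2) and is used only for voting. Condition (A4) says that $\tau_k$ is attained by $k$ members of a smallest cluster lying in one rare set. It is used only to show that the voting bound is optimal, and Section 4 verifies it for three classes of models.

The first theorem shows that averaging raises a Chernoff bound to a power.

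**Theorem 1.** *Assume (A1) and (A2), and let $1<\kappa<\kappa_1$. There is a constant $C=C(\kappa,\kappa_1,C_1)$ with the following property. If $0<\epsilon<1$, $\min(n,K)\ge C\log(1/\epsilon)$, and a symmetric statistic $S$ satisfies*
$$Ee^{s(S-x)}\le\epsilon\quad\text{for some }s>0,\tag{2}$$
*then $\Pr(\bar S_K\ge x)\le C\epsilon^\kappa$.*

Hypothesis (2) concerns only the behaviour of $S$ on i.i.d. data. The law $P$, and with it the dimension, may change with $n$.

The second theorem shows that the exponent and the order of $K$ are optimal.

**Theorem 2.** *Fix any cluster law $P$ and $0<\alpha<1$, and put $\epsilon=\exp(-n^\alpha)$. Let $\Pi_n$ be the supremum of $\Pr(\bar S_K\ge x)$ over all symmetric $S$ and all $x$ that satisfy (2).*

*(i) If $K/n^\alpha\to\infty$, then*
$$\limsup_{n\to\infty}n^{-\alpha}\log\Pi_n=-\frac1{\max(\rho,\tau)}.$$

*(ii) If $K=o(n^\alpha)$ and $\mu$ is nonatomic, then $n^{-\alpha}\log\Pi_n\to-1$.*

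Applied to an indicator with threshold $t$, Theorem 1 loses a factor $t$ in the exponent. The next theorem removes this loss from the term $\rho$.

**Theorem 3.** *Let $0<t<1$ and $k=\lceil tm\rceil$.*

*(i) Assume (A1) and (A3), and let $1<\kappa<\kappa_1$. There is a constant $C=C(\kappa,\kappa_1,C_1,t,m,\bar m)$ such that*
$$\Pr(\bar S_K\ge t)\le C\epsilon^\kappa$$
*for every symmetric $S\in\{0,1\}$ with $\Pr(S=1)\le\epsilon<1$, whenever $\min(n,K)\ge C\log(1/\epsilon)$.*

*(ii) Fix $P$ with bounded $M$ and (A4). Let $\epsilon=\exp(-n^\alpha)$ with $0<\alpha<1$, and let $K/n^\alpha\to\infty$. The supremum $\Pi_n'$ of $\Pr(\bar S_K\ge t)$ over these statistics satisfies $\limsup n^{-\alpha}\log\Pi'_n=-1/\max(\rho,\tau_k)$.*

We now return to variable selection. Let $\mathcal A$ be the set of active covariates.

**Corollary 1.** *Let the fit be symmetric, $p_n\to\infty$ and $\log p_n=o(\min(n,K))$. Suppose that the conditions below hold with constants independent of $n$.*

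*(i) Assume (A1) and (A2). Suppose that $Ee^{s(\tilde\beta_d-b_d)}\le C_2e^{s^2\sigma^2/(2n)}$ for all $s$ and $d$, where $b_d=0$ for $d\notin\mathcal A$. For a fixed $\kappa\in(1,\kappa_1)$, take $\lambda^{(d)}=\lambda=2\sigma\{2\log p_n/(\kappa n)\}^{1/2}$. If $\min_{d\in\mathcal A}|b_d|>\lambda$, then the rule (1) satisfies $\Pr(\hat{\mathcal A}=\mathcal A)\to1$.*

*(ii) Assume (A1) and (A3) with $k=\lceil m/2\rceil$. Suppose that one fit misclassifies each covariate with probability at most $p_n^{-\gamma}$, for a fixed $\gamma>1/\kappa_1$. Then the majority vote recovers $\mathcal A$ with probability tending to one.*

In part (i), the threshold and the signal strength are smaller by the factor $\sqrt\kappa$ than a union bound for one fit requires. Part (ii) allows $\gamma<1$, so each fit may make $p_n^{1-\gamma}\to\infty$ errors on average while the aggregate makes none.

## 4 Examples

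The examples in this section are analytic. We first compute the tail coefficients.

**Proposition 1.** *Let $M$ be bounded and $1\le k\le m$. In each of the following models, (A4) holds and $\tau=\tau_m$.*

*(a) The law $\mu$ is nonatomic, and given $M$ the cluster has a bounded density with respect to $\mu^M$. Then $\tau_k=1/k$.*

*(b) $Y_j=g_M(X_j)+e_j$, where the functions $g_M$ are arbitrary. The $X_j$ are i.i.d., the $e_j$ are jointly standard normal with common correlation $r\in[0,1)$, and $M$, $(X_j)$ and $(e_j)$ are independent. Then $\tau_k=\{1+(k-1)r\}/k$.*

*(c) Given a random effect $\Theta$, the observations are i.i.d. with law $\pi_\Theta$ and independent of $M$, and $\Pr(M=m\mid\Theta)\ge c>0$. Then*
$$1/\tau_k=\sup\{\chi:\ \sup_BE\,\pi_\Theta(B)^k/\mu(B)^\chi<\infty\}.$$

*Moreover, $\tau\ge1/m$ for every cluster law with nonatomic $\mu$.*

The quantity in (c) is a version of the tail dependence coefficient of Ledford and Tawn (1996), taken over all rare sets. By the last assertion, any positive fraction of singleton clusters removes the guaranteed gain for nonatomic data.

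**Example 1.** Model (b) contains both linear simulation designs of Ma, Wang and Jiang (2025). Suppose that $g_M$ does not depend on $M$. The squared maximal correlation between an observation and the random intercept is $r$, so conditioning on the intercept gives $\rho=r+(1-r)E(1/M)\le\tau$. The exponent is therefore $m/\{1+(m-1)r\}$, the effective sample size of the *smallest* cluster. In their Example 3, where $m=2$, it equals $4/3$ for $r=0.5$ and $10/9$ for $r=0.8$.

**Example 2.** Let $m\ge2$, $\Theta\sim{\rm Bernoulli}(1/m)$ and $M=m+\Theta$. If $\Theta=1$, all responses equal one. Otherwise they are independent fair coins. Add i.i.d. nonatomic covariates that are independent of everything else.

Proposition 1(a) gives $\tau=1/m$. Since ${\rm Corr}^2(Y,\Theta)=1/(m+1)$, conditioning on $\Theta$ gives $\rho\le1/(m+1)+1/m$. The exponent for symmetric statistics thus exceeds $m/2$.

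Now consider the asymmetric statistic that indicates whether the first $N$ resampled responses all equal one. It satisfies (2) with $x=1$ and $\epsilon=2\{(m+1)/(2m)\}^N$, yet $\Pr(\bar S_K=1)\ge m^{-N}$. A bound that ignores symmetry therefore has exponent at most $\log m/\log\{2m/(m+1)\}$. For $m=100$ this is below $7$, against more than $50$ from Theorem 1.

## 5 Discussion

For symmetric fits, the guaranteed benefit of averaging over within-cluster resamples is determined by $\rho$ and $\tau$. Both are properties of the cluster distribution, and neither involves the fitting method.

The exponents are worst-case values, and a particular estimator may do better. We have not verified the single-fit hypotheses of Corollary 1 for specific penalized estimators, and the constants $C$ are not explicit. The upper bounds remain valid when $\epsilon$ is only polynomially small in $n$, but we do not claim that they are optimal there. For voting, optimality is proved only under (A4).

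## Appendix

We use the chain rule, joint convexity of $D$, and the Gibbs inequality $E_R\psi\le D(R\|P)+\log E_Pe^\psi$. For a density $f$, put $h(f)=\mu(\sqrt f-1)^2$, which is at most $D(f\mu\|\mu)$. For a cluster law $R$, let $R_O$ be the law of a uniformly chosen member. By monotonicity, (A2) and (A3) extend to all $f\ge0$ with $\mu f\le1$.

Conditioning on the bad event and applying the chain rule follows Marton (1986). The use of superadditivity for exchangeable laws follows Csiszár (1984). Lemma 1 is in the spirit of the tightening argument of Rothaus (1985), but it retains the sharp local constant.

### A.1 Local contraction

Throughout A.1 and A.2 we assume (A1) and (A2), with $1<\kappa<\kappa_1$.

**Lemma 1.** *There is $h_0>0$ such that $Ee^{\kappa T\log f}\le1$ for every density $f$ with $h(f)\le h_0$.*

*Proof.* Write $h=h(f)$ and fix $\theta\in(\max\{1/2,\kappa/\kappa_1\},1)$. The constants $\delta_0\le1/2$ and $\Lambda\ge1$ are chosen below. The constants $C$ and $c$ do not depend on them. Terms $O(h)$ and $o(h)$ may depend on them but are uniform in $f$.

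*Step 1: a cut-off.* Let $a(\delta)=\mu\{|f-1|I(|f-1|>\delta)\}$. Since $|y-1|\min(|y-1|,1)\le6(\sqrt y-1)^2$, we have $\int_0^{\delta_0}a(\delta)\,d\delta\le6h$. Hence some $\delta\in[\delta_0e^{-\Lambda},\delta_0]$ satisfies
$$\delta\,a(\delta)\le6h/\Lambda.\tag{3}$$
Fix this $\delta$. Put $B=\{|f-1|>\delta\}$, $a=a(\delta)$ and $\omega=\mu\{\max(f,1)I_B\}\le a+a/\delta$. Then $a$ and $\omega$ are $O(h)$. With $w=(f-1)I_{B^c}$, write
$$H=e^{\kappa T\log f}=H_0H_1,\qquad H_0=e^{\kappa T\log(1+w)},\quad H_1=e^{\kappa T(I_B\log f)}.$$

*Step 2: small values.* Taylor expansion gives $|H_0-1|\le C\delta$ and
$$H_0\le1+\kappa Tw-\tfrac\kappa2T(w^2)+\tfrac{\kappa^2}2(Tw)^2+C\delta_0T(w^2).$$
By (A1), $E(Tw)^2\le\mu(w^2)/\kappa_1+(\mu w)^2$, and $|\mu w|\le a$. Since $\kappa<\kappa_1$, we can fix $\delta_0$ so small that
$$EH_0\le1+\kappa\,\mu w-c\,\mu(w^2)+o(h).\tag{4}$$

*Step 3: clusters with few members in $B$.* Put $\varphi=\theta^{-1}(f^\theta-1)I_B$. Then $\varphi\ge-2$ and $|\varphi|\le2|f-1|I_B$. The weighted arithmetic–geometric mean inequality gives $y^\theta\le(2\theta-1)y+(2-2\theta)\sqrt y$, so
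$$\varphi\le\{f-1-\tfrac{1-\theta}{\theta}(\sqrt f-1)^2\}I_B.\tag{5}$$
Let $G=\{\kappa TI_B\le\theta\}$. On $G$, give weight $\kappa/(\theta M)$ to $f(O_j)^\theta$ for each $O_j\in B$, and give the remaining weight to the value $1$. The same inequality yields $H_1\le1+\kappa T\varphi$. Therefore, on and off $G$,
$$H\le H_0+\kappa T\varphi+C\delta\,T(|f-1|I_B)+(2\kappa+H)I_{G^c}.\tag{6}$$

*Step 4: the other clusters.* If $\omega=0$, then $G^c$ is null. Otherwise take $h$ so small that $\omega\le1$, and put $\tilde f=\{I_{B^c}+\max(f,1)I_B/\omega\}/2$. Then $\mu\tilde f\le1$ and
$$T\log\tilde f=T\{I_B(\log f)_+\}+TI_B\,\log(1/\omega)-\log2.$$
On $G^c$ we have $TI_B>\theta/\kappa$, and hence
$$2\kappa+H\le Ce^{\kappa_1T\{I_B(\log f)_+\}}\le C\omega^{\kappa_1\theta/\kappa}e^{\kappa_1T\log\tilde f}.$$
By (A2) and $\kappa_1\theta>\kappa$, the last term of (6) has expectation $o(h)$.

Now take expectations in (6) and use (3)–(5). The linear terms cancel because $\mu(f-1)=0$, and $w^2\ge(\sqrt f-1)^2$ on $B^c$. This gives $EH\le1-ch+Ch/\Lambda+o(h)$. Choose $\Lambda$ large and then $h_0$ small. ∎

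**Lemma 2.** *Let $D(R\|P)<\infty$, and put $J(R)=D(R\|P)-D(R_O\|\mu)$.*

*(i) If $D(R\|P)\le h_0$, then $\kappa D(R_O\|\mu)\le D(R\|P)$.*

*(ii) In all cases $J(R)\ge c_0D(R\|P)$, where $c_0=(1-1/\kappa)h_0/(h_0+\log2)$.*

*Proof.* For (i), let $f=dR_O/d\mu$. Data processing gives $h(f)\le h_0$. Apply the Gibbs inequality to $\psi=\kappa T\log f$ and use Lemma 1.

For (ii), we may assume $D(R\|P)>h_0$, since otherwise (i) applies. By the chain rule, $J(R)$ is the divergence of the joint law of $(W,O)$ under $R$ from $R_O\otimes P_{W\mid O}$. Both laws are linear in $R$, so $J$ is convex. Also $J(P)=0$.

By continuity, some mixture $R_\lambda=\lambda R+(1-\lambda)P$ has $D(R_\lambda\|P)=h_0$. Then
$$J(R)\ge J(R_\lambda)/\lambda\ge(1-1/\kappa)h_0/\lambda.$$
Finally,
$$\lambda D(R\|P)=h_0+\lambda D(R\|R_\lambda)+(1-\lambda)D(P\|R_\lambda)\le h_0+\log2.$$
Combining the last two displays proves (ii). ∎

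### A.2 Conditioning on a symmetric event

Let $\mathcal E$ be a permutation-invariant event of $(W_1,\dots,W_n)$ with probability $e^{-L}>0$. Let $Q$ denote probability conditional on $\mathcal E$, with the resampling mechanism unchanged. Under $Q$, let $R_i$ be the law of $W_i$ given $W_{<i}$. Put
$$d_i=D(R_i\|P),\qquad L_i=-\log\Pr(\mathcal E\mid W_{<i}),\qquad D_j=D(Q_{U_1,\dots,U_j}\|\mu^j).$$

**Lemma 3.** *(i) We have $\sum_iE_Qd_i=L$ and $(n-i+1)d_i\le L_i$. For $y\ge0$, $Q(\max_iL_i>L+y)\le e^{-y}$.*

*(ii) For $j\le n$, $D_n-D_j\le(n-j)L/(c_0n)$.*

*Proof.* (i) The identity is the chain rule. Given $W_{<i}$, the $Q$-law of $(W_i,\dots,W_n)$ is exchangeable and has divergence $L_i$ from $P^{n-i+1}$. Divergence from a product law is at least the sum of the marginal divergences, so $L_i\ge(n-i+1)d_i$. Stopping at the first $i$ with $L_i>L+y$ gives $\Pr(\mathcal E,\max_iL_i>L+y)\le e^{-L-y}$.

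(ii) Let $R_i^*$ be the $Q$-law of $W_i$ given $(W_{<i},U_{>i})$. Apply the chain rule by revealing first $U$ and then $W_1,\dots,W_n$. Given $W_{<i}$, the draws $U_{<i}$ are independent of $(W_{\ge i},U_{\ge i})$. Hence revealing $W_i$ contributes $E_QJ(R_i^*)$, and
$$L=D_n+\sum_iE_QJ(R_i^*).$$
Lemma 2(ii), data processing, convexity and exchangeability give
$$E_QJ(R_i^*)\ge c_0E_QD(R^*_{i,O}\|\mu)\ge c_0E_QD(Q_{U_i\mid U_{-i}}\|\mu)=c_0(D_n-D_{n-1}).$$
Thus $D_n-D_{n-1}\le L/(c_0n)$. Convexity and exchangeability also show that $D_j-D_{j-1}$ is nondecreasing in $j$. Summing these increments proves (ii). ∎

### A.3 Proof of Theorem 1

Put $\ell=\log(1/\epsilon)$. By enlarging $C$, we may assume that $\ell$ is large. Replacing $S$ by $s(S-x)+\ell$, we may also assume that $Ee^S\le1$ and $x=\ell$.

Fix $\kappa_2\in(\kappa,\kappa_1)$, and take $h_0$ and $c_0$ from Lemmas 1 and 2 applied with $\kappa_2$. Choose $\delta,\gamma\in(0,1)$ such that
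$$\kappa(1/\kappa_2+\delta/c_0)<1-\gamma.\tag{7}$$

Let $S^*=\min(S_+,\kappa\ell)$. Then $Ee^{S^*}\le2$ and $S\le S^*+(S-\kappa\ell)_+$. Since $E(S-\kappa\ell)_+\le e^{-\kappa\ell}$, Markov's inequality and Hoeffding's inequality given the data yield
$$\Pr(\bar S_K\ge\ell)\le e^{-\kappa\ell}+e^{-2K\gamma^2/\kappa^2}+\Pr(\mathcal E),$$
where $\mathcal E=\{E(S^*\mid W_1,\dots,W_n)\ge(1-\gamma)\ell-1\}$. The second term is at most $e^{-\kappa\ell}$ when $K\ge C\ell$. The event $\mathcal E$ is permutation invariant. It remains to rule out $L\le\kappa\ell$.

Suppose that $L\le\kappa\ell$, and take $C$ so large that $\delta nh_0\ge2L$. Let $n'=\lceil(1-\delta)n\rceil$. For $i\le n'$, Lemma 3(i) gives $d_i\le L_i/(\delta n)$. If $d_i>h_0$, then $L_i>2L$, and so $d_i\le2(L_i-L)_+/(\delta n)$. Together with Lemma 2(i), this shows that
$$D(R_{i,O}\|\mu)\le\frac{d_i}{\kappa_2}+\frac{2(L_i-L)_+}{\delta n},\qquad i\le n'.$$
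By Lemma 3(i), $E_Q(L_i-L)_+\le1$. The chain rule and convexity now give
$$D_{n'}\le\sum_{i\le n'}E_QD(R_{i,O}\|\mu)\le L/\kappa_2+2/\delta.$$
By the Gibbs inequality and Lemma 3(ii),
$$(1-\gamma)\ell-1\le E_QS^*\le D_n+\log2\le\kappa\ell(1/\kappa_2+\delta/c_0)+2/\delta+\log2.$$
For large $\ell$, this contradicts (7). ∎

### A.4 Proof of Theorem 2

Put $\ell=n^\alpha$. Jensen's and Markov's inequalities always give $\Pi_n\le\epsilon$. This and Theorem 1 prove the upper bounds. We give three constructions for the lower bounds.

*The term $\rho$.* Suppose that $\rho>0$. Choose a bounded $v$ with $\mu v=0$, $\mu(v^2)=1$ and $E(Tv)^2=\rho'$ close to $\rho$. Let $S=n^{-1/2}\sum_iv(U_i)$ and $s=\sqrt{2\ell}$. Since $s=o(\sqrt n)$, we have $\log Ee^{sS}\sim s^2/2$. Hence (2) holds for some $x\sim\sqrt{2\ell}$.

Given the data, $S$ has mean $\bar S=n^{-1/2}\sum_iTv(W_i)$ and variance at most $\|v\|_\infty^2$. By Chebyshev's inequality, $\Pi_n\ge\frac34\Pr(\bar S\ge x+2\|v\|_\infty)$.

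For bounded, centred i.i.d. summands of variance $\rho'$, the moderate deviation theorem gives $\log\Pr(\bar S\ge y)\sim-y^2/(2\rho')$ when $y\to\infty$ and $y=o(\sqrt n)$ (Dembo and Zeitouni, 1998, Theorem 3.7.1). Thus $\liminf\ell^{-1}\log\Pi_n\ge-1/\rho'$.

*The term $\tau$.* Suppose that $\tau>0$, and let $\kappa>1/\tau$. There are arbitrarily large $y$, and densities $f$, with $\Pr(T\log f\ge y)\ge e^{-\kappa y}$. Otherwise $\sup_fEe^{\kappa'T\log f}$ would be finite for all $\kappa'<\kappa$.

Put $v=\min\{(\log f)_+,2\kappa y\}$, so that $\mu e^v\le2$. Since $\mu(\log f-2\kappa y)_+\le e^{-2\kappa y}$, we get $\Pr(Tv\ge y-1)\ge e^{-\kappa y}/2$ for large $y$.

Fix $\gamma\in(0,1)$, and let $n$ be the largest integer with $n^\alpha\le(1-\gamma)y$. The statistic
$$S=\log\Big\{(2n)^{-1}\sum_ie^{v(U_i)}\Big\}$$
satisfies (2) with $s=1$ and $x=\ell$. Also $S\ge v(U_1)-\log(2n)$.

Given $W_1$, the average of $K$ draws of $v(U_1)$ has mean $Tv(W_1)$ and standard deviation $o(y)$. Hence $\Pi_n\ge e^{-\kappa y}/4$ along this sequence, on which $y\sim\ell/(1-\gamma)$. Letting $\gamma\downarrow0$ and $\kappa\downarrow1/\tau$ completes the proof of (i).

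*Few resamples.* Split the observation space into $N=\lceil2n/\epsilon\rceil$ cells of equal $\mu$-measure. Some cell $B$ has $\Pr(M=m,O_1\in B)\ge\Pr(M=m)/N$. The statistic $S=I(\text{some }U_i\in B)$ satisfies (2) with $x=1$ and $s=\log(2/\epsilon)$.

If the first cluster has size $m$, all $K$ resamples draw its first member with probability $m^{-K}$. Hence $\Pi_n\ge\Pr(M=m)m^{-K}/N=e^{-\ell(1+o(1))}$, which proves (ii). ∎

### A.5 Proof of Theorem 3

**Lemma 4.** *Assume (A1) and (A3), and let $1<\kappa<\kappa_1$ and $\zeta>0$. There are $A\ge4$ and $h_1>0$ such that, with $v=\log\min(f,A)$ and $u=(\log(f/A))_+$,*
$$Ee^{\kappa(Tv+T_ku)}\le1+\zeta h(f)\qquad\text{for every density }f\text{ with }h(f)\le h_1.$$

*Proof.* On $\{\max_jf(O_j)\le A\}$, the exponent equals $\kappa T\log f$. By Lemma 1, this event contributes at most $1$.

On the complement, use $Tv+T_ku\le T_kv+T_ku=T_k\log f$. The equality holds because $v$ and $u$ are nondecreasing functions of $f$. Let $B=\{f>2\}$ and $\omega=\mu(fI_B)\le12h(f)$. We may assume $0<\omega\le1$. Take $\theta$ as in Lemma 1.

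If $\kappa T_kI_B\le\theta$, then
$$e^{\kappa T_k\log f}\le2^\kappa\max_jf(O_j)^\theta\le2^\kappa A^{\theta-1}\sum_j(fI_B)(O_j).$$
This case contributes at most $12\cdot2^\kappa\bar mA^{\theta-1}h(f)$.

If $\kappa T_kI_B>\theta$, put $\tilde f=(I_{B^c}+fI_B/\omega)/2$, which is nondecreasing in $f$. As in Step 4 of Lemma 1,
$$e^{\kappa T_k\log f}\le C\omega^{\kappa_1\theta/\kappa}e^{\kappa_1T_k\log\tilde f}.$$
By (A3), this case contributes $o(h(f))$. Choose $A$ large and then $h_1$ small. ∎

*Proof of (i).* Again let $\ell=\log(1/\epsilon)$ be large. Put $t_0=(k-1)/m$, which is less than $t$, and let $t_1=(t_0+t)/2$. Let $\mathcal E=\{\Pr(S=1\mid W_1,\dots,W_n)\ge t_1\}$. Hoeffding's inequality gives
$$\Pr(\bar S_K\ge t)\le\Pr(\mathcal E)+e^{-2K(t-t_1)^2}.$$
It therefore suffices to rule out $L\le\kappa\ell$. Suppose that $L\le\kappa\ell$.

Fix $\kappa_2\in(\kappa,\kappa_1)$ and $\gamma>0$ with $\kappa_2(1-4\gamma)>\kappa+2\gamma$. Choose $\zeta>0$ and $\delta\in(0,1)$ such that $\kappa(\zeta+\delta/c_0)/\gamma<(t_1-t_0)/2$. Apply Lemma 4 with $\kappa_2$ and $\zeta$, and take $C\ge(\kappa+1)/(\delta h_1)$.

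Let $f_i=dR_{i,O}/d\mu$, with $f_i=1$ where $\Pr(\mathcal E\mid W_{<i})=0$. Define $h_i,v_i,u_i$ from $f_i$ as in Lemma 4. Let $F_j$ be the $Q$-density of $(U_1,\dots,U_j)$ with respect to $\mu^j$. All sums below run over $i\le n'=\lceil(1-\delta)n\rceil$. We bound the $Q$-probability that each of seven statements fails.

1. $h_i\le h_1$ for all $i\le n'$. By Lemma 3(i), this fails with probability at most $e^{-\ell}$.

2. $\zeta\sum h_i\le\gamma\ell$. Since $E_Q\sum h_i\le L$, this fails with probability at most $\zeta\kappa/\gamma$.

3. $\sum I(h_i\le h_1)\{\kappa_2(Tv_i+T_ku_i)(W_i)-\zeta h_i\}\le L+\gamma\ell$. By Lemma 4 and successive conditioning, the exponential of the left side has mean at most $1$ under the original law. Since $Q\le e^L\Pr$, this fails with probability at most $e^{-\gamma\ell}$.

4. Either $S=0$ or $\log F_n\ge(1-\gamma)\ell$. This fails with probability at most $e^{(1-\gamma)\ell}\epsilon=e^{-\gamma\ell}$.

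5. $\log(F_n/F_{n'})\le\gamma\ell$. Since $E_Q(F_{n'}/F_n)\le1$, we have $E_Q\{\log(F_n/F_{n'})\}_+\le D_n-D_{n'}+1$. By Lemma 3(ii), this fails with probability at most $\delta\kappa/(c_0\gamma)+1/(\gamma\ell)$.

6. $\log F_{n'}\le\sum\log f_i(U_i)+\gamma\ell$. Given $(W_{<i},U_{<i})$, the variable $U_i$ has $Q$-density $f_i$. Integrating backwards gives $E_Q\{F_{n'}/\prod f_i(U_i)\}\le1$. So this fails with probability at most $e^{-\gamma\ell}$.

7. $\sum\{v_i(U_i)-Tv_i(W_i)\}\le\gamma\ell$. Given the data, the summands are independent and centred. The elementary bound $f_iv_i^2\le4A(\sqrt{f_i}-1)^2$ shows that the sum has second moment at most $4AL$. So this fails with probability at most $4A\kappa/(\gamma^2\ell)$.

For large $\ell$, these probabilities add up to less than $t_1-t_0$, whereas $Q(S=1)\ge t_1$. Since $\log f_i=v_i+u_i$, statements 4–7 and $S=1$ imply
$$\sum u_i(U_i)\ge y:=(1-4\gamma)\ell-\sum Tv_i(W_i).\tag{8}$$
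Statements 1–3 depend only on the data. Hence there is a data set that satisfies them and for which a resample satisfies (8) with probability greater than $(k-1)/m$.

For this data set, draw an ordered sample of $m$ distinct members from each cluster, independently across clusters. This gives $m$ disjoint resamples, each uniformly distributed. The expected number that satisfy (8) exceeds $k-1$, so for some draw at least $k$ do. Averaging (8) over these $k$ resamples gives $\sum T_ku_i(W_i)\ge y$.

Statements 1–3 now yield $\kappa_2(1-4\gamma)\ell\le L+2\gamma\ell\le(\kappa+2\gamma)\ell$. This contradicts the choice of $\gamma$.

*Proof of (ii).* The upper bound follows from (i), or from Markov's inequality if $\max(\rho,\tau_k)=1$.

For the term $\rho$, use $I(S\ge x)$, with $S$ and $x$ from the first construction in A.4. If $\bar S\ge x+\|v\|_\infty\{2/(1-t)\}^{1/2}$, then a resample has $S<x$ with conditional probability at most $(1-t)/2$. By Markov's inequality, the vote then reaches $t$ with conditional probability at least $1/2$. The moderate deviation estimate is unchanged.

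For the term $\tau_k$, take $\chi>1/\tau_k$ and sets $B$ from (A4). Let $n$ be the largest integer with $n\mu(B)\le\exp(-n^\alpha)$, so that $\log\{1/\mu(B)\}\sim n^\alpha$. Use $S=I(\text{some }U_i\in B)$.

With probability at least $\mu(B)^\chi$, the first cluster has size $m$ and at least $k$ members in $B$. Each resample then has $S=1$ with conditional probability at least $k/m\ge t$. By the central limit theorem, $\Pi_n'\ge\mu(B)^\chi/3$ for large $K$. Let $\chi\downarrow1/\tau_k$. ∎

### A.6 Proofs of Corollary 1 and Proposition 1

*Corollary 1.* For (i), take $S=\pm(\tilde\beta_d-b_d)$, $x=\lambda/2$ and $s=nx/\sigma^2$. Then (2) holds with $\epsilon=C_2p_n^{-1/\kappa}$. Theorem 1, applied with some $\kappa'\in(\kappa,\kappa_1)$, gives
$$\Pr\Big(\max_d|\bar\beta_d-b_d|\ge\lambda/2\Big)=O(p_n^{1-\kappa'/\kappa})\to0.$$
Outside this event, (1) equals $\mathcal A$.

For (ii), apply Theorem 3(i) to each covariate with $t=1/2$ and some $\kappa\in(\max\{1,1/\gamma\},\kappa_1)$. A union bound completes the proof. ∎

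*Proposition 1.* Let $\chi_k$ be the asserted value of $1/\tau_k$. In each model we prove two statements:

- (U) $1/\tau_k\ge\chi_k$.
- (L) Sets as in (A4) exist for every $\chi>\chi_k$.

Taking $f=I_B/\mu(B)$ in (L) gives $1/\tau_k\le\chi_k$, and for $k=m$ it also gives $1/\tau\le\chi_m$. Since $\tau\le\tau_m$, the two statements prove all the claims. For (U) we use
$$e^{\kappa T_k\log f}\le\sum_{|\mathcal J|=k}\prod_{j\in\mathcal J}f(O_j)^{\kappa/k}.$$

(a) With $\kappa=k$, each product has conditional mean at most the bound on the density. This proves (U).

For (L), split the space into $N$ cells of equal measure. Some cells $B_1,\dots,B_k$ satisfy
$$\Pr(M=m,O_1\in B_1,\dots,O_k\in B_k)\ge\Pr(M=m)N^{-k},$$
and their union has measure at most $k/N$. This argument uses only that $\mu$ is nonatomic, so it also proves the last assertion of the proposition.

(b) Put $\nu=1+(k-1)r$, and write $e_j=\sqrt r\,\xi_0+\sqrt{1-r}\,\xi_j$ with independent standard normal $\xi_j$. Nelson's (1973) inequality states that $\|E\{\psi(e_1)\mid\xi_0\}\|_k\le\|\psi(e_1)\|_\nu$.

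Given $M=l$, apply it to $\psi(e)=E\,f(X,g_l(X)+e)^{1/\nu}$. Conditional independence given $\xi_0$ and Jensen's inequality yield
$$E\Big\{\prod_{j\le k}f(O_j)^{1/\nu}\Bigm|M=l\Big\}\le[E\{f(O_1)\mid M=l\}]^{k/\nu}\le\Pr(M=l)^{-k/\nu}.$$
This proves (U), with a constant that does not depend on the dimension.

For (L), fix $b$ such that $\max_l|g_l(X)|\le b$ has positive probability. Let $B=\{(x,y):\max_l|g_l(x)|\le b,\ y>y_0\}$. Then $\mu(B)\le e^{-(y_0-b)^2/2}$ for $y_0\ge b$. Integrating the density of $(e_1,\dots,e_k)$ over $[y_0+b,y_0+b+1]^k$ gives, as $y_0\to\infty$,
$$\Pr(M=m,T_kI_B=1)\ge\exp\{-ky_0^2(1+o(1))/(2\nu)\}.$$

(c) For $\kappa<\chi<\chi_k$, Minkowski's and Markov's inequalities give
$$\|\pi_\Theta(f^{\kappa/k})\|_k\le\int_0^\infty\|\pi_\Theta(f>y^{k/\kappa})\|_k\,dy\le C\int_0^\infty\min(1,y^{-\chi/\kappa})\,dy<\infty.$$
This proves (U).

For $\chi>\chi_k$, there are sets with $E\pi_\Theta(B)^k/\mu(B)^\chi\to\infty$, which forces $\mu(B)\to0$. Statement (L) follows because $\Pr(M=m,T_kI_B=1)\ge cE\pi_\Theta(B)^k$. ∎
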